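\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\see}[1]{\par\noindent{\normalfont[Proved in Appendix~\ref{#1}.]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Adaptive density estimation on a sphere]{Adaptive density estimation on a sphere using one second moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of \'Cmiel, Dziedziul and Jarz\k{e}bkowska that Lepski's rule estimates a density on $\Sd$ at the rate $n^{-2s/(2s+d)}$ over Besov balls of unknown smoothness $s$. The only probabilistic step is the computation of one second moment. The proof applies to the original stereographic wavelet estimator and to spherical harmonic projections, for every $s>0$, with a threshold that does not depend on the density. We also show that the original statement needs a correction: its dependence on the radius of the ball fails for large radii, whatever the kernels. We prove the original inequality wherever the original argument applies, and for all radii once the maximal resolution level is raised.
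\end{abstract}

\maketitle

\section{Introduction}

This paper gives an elementary proof of the main theorem of \'Cmiel, Dziedziul and Jarz\k{e}bkowska (2018) \cite{CDJ}, which concerns adaptive estimation of a density on the unit sphere $\Sd$, $d\geq2$. Densities and $L^2$ norms are taken with respect to the surface measure $\sigma$, whose total mass is $|\Sd|$. We first recall the estimator.

\begin{definition}\label{def:est}
Given kernels $K_j:\Sd\times\Sd\to\R$ and independent observations $X_1,\dots,X_n$ with density $f$, put
\[
f_n(j)(x)=\frac1n\sum_{i=1}^nK_j(x,X_i).
\]
For a threshold $C>0$ and a set of levels $\cJ=\{j_{\min},\dots,J\}$, Lepski's rule selects
\begin{equation}\label{rule}
j_n=\min\Big\{j\in\cJ:\ \|f_n(j)-f_n(l)\|_2^2\leq C\frac{2^{ld}}n\ \text{ whenever } j<l\leq J\Big\}.
\end{equation}
\end{definition}

The smoothness $s$ is only known to lie in an interval $[r,R]$. In \cite{CDJ} one takes $J=j_{\max}$, where
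\[
j_{\min}=\Big\lfloor\frac{\log_2n}{2R+d}\Big\rfloor,\qquad
j_{\max}=\Big\lceil\frac{\log_2n}{2r+d}\Big\rceil .
\]
Let $\|\cdot\|_{s,2}$ be either the frame norm on $B^s_{2,\infty}(\Sd)$ used in \cite{CDJ} or the classical norm given by the modulus of smoothness. Both are recalled in Section~\ref{sec:kernels}. Let $\Sigma(s,B,U)$ be the set of densities with $\|f\|_{s,2}\leq B$ and $\|f\|_\infty\leq U$. The inequality to be proved is
\begin{equation}\label{goal}
\cR_n(s,B,U):=\sup_{f\in\Sigma(s,B,U)}\E\|f_n(j_n)-f\|_2^2\leq c\,B^{2d/(2s+d)}n^{-2s/(2s+d)}.
\end{equation}
Throughout, constants may depend on $d$ and on the choice of the norm.

\begin{theorem}\label{main}
Let $0<r<R$. There are kernels $\{K_j:j\geq0\}$, a threshold $C$ and, for each $U>0$, a constant $c=c(r,R,U)$ with the following properties for all $s\in[r,R]$, $n\geq1$ and $B\geq1$.
\begin{enumerate}
\item[(i)] Let $J=j_{\max}$. Then \eqref{goal} holds if $B\leq n^{(s-r)/(2r+d)}$, and for every $B$
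\begin{equation}\label{twoterms}
\cR_n(s,B,U)\leq c\big(B^{2d/(2s+d)}n^{-2s/(2s+d)}+B^2n^{-2s/(2r+d)}\big)\leq 2cB^2n^{-2s/(2s+d)}.
\end{equation}
\item[(ii)] Let $J=\lceil(\log_2n)/d\rceil$. Then \eqref{goal} holds without restriction.
\end{enumerate}
\see{A:main}
\end{theorem}

Let us compare this with the original statement. Theorem 1.1 of \cite{CDJ} assumes $r>d/2$ and allows $C$ to depend on $U$. Neither is needed here. On the other hand, it asserts \eqref{goal} for $J=j_{\max}$, with one constant $c$ for all $B>1$. \emph{In that form the statement is false for every family of kernels.} Theorem~\ref{sharp} shows that at $s=r$ the factor $B^2$ in \eqref{twoterms} cannot be improved. The argument in \cite{CDJ} uses a level $j^*\leq j_{\max}$ at which the bound for the squared bias has fallen below the bound for the variance, and for large $B$ there may be no such level. Whenever it exists we recover \eqref{goal} for the same estimator; see Section~\ref{sec:adaptive}. Theorem~\ref{main} contains both natural corrections. By (i), one may keep the estimator and let $c$ depend on an upper bound for $B$. By (ii), one may keep the inequality, with all its uniformity, and put $0$ in place of $r$ in the formula for $j_{\max}$.

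Adaptation in $L^2$ without a logarithmic loss is classical in dimension one; see Efromovich (1985) \cite{Ef} and Hall, Kerkyacharian and Picard (1998) \cite{HKP}. On the sphere, Baldi, Kerkyacharian, Marinucci and Picard (2009) \cite{BKMP} obtained the rate up to a logarithm by thresholding needlets. The rule \eqref{rule} goes back to Lepski (1990) \cite{Le}. Its analysis in \cite{CDJ} follows Bull and Nickl (2013) \cite{BN}. It bounds the probability of selecting too high a level by Talagrand's inequality, and the loss on that event by a separate fourth moment estimate. Related results for other estimators also use exponential bounds. Lerasle, Magalh\~aes and Reynaud-Bouret (2015) \cite{LMR} and, on the sphere, Pham Ngoc (2018) \cite{PN} use an exponential inequality for degenerate $U$-statistics. Klopp and Noskov (2026) \cite{KN} use a vector Bernstein inequality for block shrinkage on manifolds.

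Our proof does not estimate the probability of any event. The squared stochastic error at a given level is the sum of a diagonal part, which is bounded deterministically, and an off-diagonal part $W$. We apply to $W$ the inequality $W\leq v+W^2/(4v)$, where $v$ is the bound for the variance. The last term has mean $O(1/n)$ at every level, and there are only $O(\log n)$ levels. This is all the information that the rule \eqref{rule} requires.

The ingredients have a history. The splitting of the squared error is standard; see Hall (1984) \cite{Ha}. Absorbing the off-diagonal part into the variance, with a remainder of order $1/n$ up to logarithms, is done with exponential bounds in \cite[Proposition 4.1]{LMR} and \cite{PN}. These are the closest precedents for Lemma~\ref{moment} that we know. The pathwise comparison in Lemma~\ref{oracle} is a form of the deterministic Lepski argument, as in Math\'e (2006) \cite{Ma}, with a random remainder in the manner of Goldenshluger and Lepski (2011) \cite{GL}. Moment bounds have replaced exponential ones for other selection rules, for instance in Baraud (2000) \cite{Ba}. Our contribution is the observation that one second moment suffices for \eqref{rule}, together with the correction described above.

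Section~\ref{sec:moment} states the second moment inequality. Section~\ref{sec:kernels} presents the kernels, and Section~\ref{sec:adaptive} the technical version of Theorem~\ref{main}. Section~\ref{sec:sharp} shows that the correction is necessary. The proofs are collected in Appendix~\ref{app}. They use definitions from \cite{CDJ}, but none of its results.

\section{A second moment inequality}\label{sec:moment}

Let $K_j$, $j\geq0$, be bounded, measurable, symmetric kernels, and write $K_jg(x)=\int K_j(x,y)g(y)\,d\sigma(y)$. Thus $\E f_n(j)=K_jf$. As in \cite[Section 2]{CDJ}, we assume that for some $D>0$ and all $j$
\begin{align}
\|K_j(\cdot,y)\|_2^2&\leq D2^{jd},&& y\in\Sd,\label{K1}\\
\|K_jg\|_2&\leq\|g\|_2,&& g\in L^2(\Sd).\label{K2}
\end{align}
The following lemma replaces both Talagrand's inequality and the fourth moment estimate of \cite{CDJ}. We write $a_+=\max\{a,0\}$.

\begin{lemma}\label{moment}
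Assume \eqref{K1} and \eqref{K2}. For every bounded density $f$, every $j\geq0$ and every $n\geq1$,
\[
\E\Big(\|f_n(j)-K_jf\|_2^2-5D\frac{2^{jd}}n\Big)_+\leq\frac{\|f\|_\infty}{2n}.
\]
\see{A:moment}
\end{lemma}

\section{Besov spaces and kernels on the sphere}\label{sec:kernels}

Smoothness enters through one more condition: for some constant $A$,
\begin{equation}\label{K3}
\|f-K_jf\|_2\leq A2^{-js}\|f\|_{s,2},\qquad f\in L^2(\Sd),\quad j\geq0,\quad r\leq s\leq R.
\end{equation}
For each of the two norms we give kernels satisfying \eqref{K1}, \eqref{K2} and \eqref{K3}. The two constructions are independent, and we never need the equivalence of the norms. The first alone is enough for the theorem in the setting of \cite{CDJ}.

\subsection{Stereographic wavelets}
This frame is due to Bownik and Dziedziul \cite{BD} and is based on the projections of Auscher, Weiss and Wickerhauser \cite{AWW}. Fix $N\geq2$, $0<\delta<\pi/2$ and $\varepsilon>0$ with $\cos\delta/(1-\sin\delta)\leq1+\varepsilon/2$. Let $j_0$ be the least integer with $(2N-1)2^{-j_0}\leq\varepsilon/2$.

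For $x=(x',x_{d+1})\in\Sd$ put $x^*=(x',-x_{d+1})$. Take a smooth function $\chi$ that vanishes on $(-\infty,-\delta]$ and satisfies $\chi(t)^2+\chi(-t)^2=1$. With $w(x)=\chi(-\arcsin x_{d+1})$, define
\[
E^-g(x)=w(x)\big(w(x)g(x)+w(x^*)g(x^*)\big),\qquad E^+g=g-E^-g.
\]
The stereographic projections $S_\pm(x)=x'/(1\pm x_{d+1})$ give, by change of variables, unitary operators $T^\pm:L^2(\R^d)\to L^2(\Sd)$,
\[
T^\pm h(x)=\Big(\frac{1+|S_\pm(x)|^2}2\Big)^{d/2}h(S_\pm(x)).
\]
We set $T^\pm h=0$ at the pole where $S_\pm$ is undefined.

Let $\psi^e_{jk}(u)=2^{jd/2}\psi^e(2^ju-k)$, where $e\in\{0,1\}^d$ and $k\in\Z^d$, be the tensor product Daubechies system of order $N$ \cite[Sections 6.4 and 10.1]{Da}. The function $\psi^e_{jk}$ is bounded and supported in the cube $Q_{jk}=2^{-j}(k+[0,2N-1]^d)$. For each $j$, the functions $\psi^0_{jk}$, together with the $\psi^e_{lk}$ for $e\neq0$ and $l\geq j$, form an orthonormal basis of $L^2(\R^d)$. Put
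\[
\cD_j=\{k:Q_{jk}\subset[-1-\varepsilon,1+\varepsilon]^d\},\qquad \Psi^{\pm,e}_{jk}=E^\pm T^\pm\psi^e_{jk}.
\]
The norm and the kernels of \cite[(3.16), (3.17)]{CDJ} are
\begin{gather}
\|f\|_{s,2}^2=\max\Big\{4^{j_0s}\sum_{\pm,\,k\in\cD_{j_0}}\langle f,\Psi^{\pm,0}_{j_0k}\rangle^2,\ \ \sup_{j\geq j_0}4^{js}\sum_{\pm,\,e\neq0,\,k\in\cD_j}\langle f,\Psi^{\pm,e}_{jk}\rangle^2\Big\},\label{framenorm}\\
K_j(x,y)=\sum_{\pm,\,k\in\cD_j}\Psi^{\pm,0}_{jk}(x)\Psi^{\pm,0}_{jk}(y),\qquad j\geq j_0.\label{framekernel}
\end{gather}
To cover small $n$ we set $K_j=0$ for $0\leq j<j_0$. This does not affect the estimator when $j_{\min}\geq j_0$, as is assumed in \cite[Theorem 4.2]{CDJ}.

\begin{lemma}\label{stereo}
The kernels \eqref{framekernel} satisfy \eqref{K1}, \eqref{K2} and, for the norm \eqref{framenorm}, also \eqref{K3}.
\see{A:stereo}
\end{lemma}

\subsection{Spherical harmonics}
Let $M_tf(x)$ be the mean of $f$ over $\{y\in\Sd:x\cdot y=\cos t\}$, and fix an integer $p>R/2$. The classical norm of $B^s_{2,\infty}(\Sd)$, $0<s\leq R$, is
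\begin{equation}\label{modnorm}
\|f\|_{s,2}=\|f\|_2+\sup_{0<t<\pi}t^{-s}\|(I-M_t)^pf\|_2.
\end{equation}
Let $\cH_k$ be the space of spherical harmonics of degree $k$. We now take for $K_j$ the kernel of the orthogonal projection onto $\Pi_j=\bigoplus_{k<2^j}\cH_k$. Estimators of this kind were studied by Hendriks (1990) \cite{He}.

We use the following classical facts; see \cite[Chapters 1, 2]{DX} and \cite[Sections 4.7, 4.9]{Sz}. The space $L^2(\Sd)$ is the orthogonal sum of the $\cH_k$, and
\begin{equation}\label{dim}
\frac{2^{jd}}{d!}\leq\dim\Pi_j=\binom{2^j+d-1}d+\binom{2^j+d-2}d\leq2\cdot2^{jd}.
\end{equation}
The operator $M_t$ acts on $\cH_k$ as multiplication by $G_k(\cos t)$, where $G_k$ is the Gegenbauer polynomial of index $(d-1)/2$, normalized by $G_k(1)=1$. Finally,
\begin{equation}\label{gegen}
G_k'(1)=\frac{k(k+d-1)}d,\qquad G_k(\cos t)=\sum_{\nu=0}^ka_{k\nu}\cos\nu t\quad\text{with }a_{k\nu}\geq0.
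\end{equation}

\begin{lemma}\label{harm}
The projection kernels satisfy \eqref{K1} with $D=2/|\Sd|$, \eqref{K2} and, for the norm \eqref{modnorm}, also \eqref{K3}.
\see{A:harm}
\end{lemma}

\section{The adaptive estimator}\label{sec:adaptive}

Lemma~\ref{moment} and the triangle inequality give an oracle inequality.

\begin{lemma}\label{oracle}
Assume \eqref{K1} and \eqref{K2}, and let $C\geq45D$. For every bounded density $f$ and every $m\in\cJ$,
\[
\E\|f_n(j_n)-f\|_2^2\leq20\Big(\max_{m\leq l\leq J}\|f-K_lf\|_2^2+C\frac{2^{md}}n\Big)+10\,\|f\|_\infty\frac{\#\cJ}n.
\]
\see{A:oracle}
\end{lemma}

Choosing $m$ yields the technical version of Theorem~\ref{main}. Write
\[
\rho=B^{2d/(2s+d)}n^{-2s/(2s+d)},\qquad\beta=B^24^{-sJ}.
\]

\begin{theorem}\label{technical}
Let $0<r<R$ and assume \eqref{K1}, \eqref{K2} and \eqref{K3}. Let $C\geq45D$ and $j_{\min}\leq J\leq\lceil(\log_2n)/d\rceil$. There is $c=c(R,A,C,U)$ such that for all $s\in[r,R]$, $n\geq1$ and $B\geq1$
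\[
\cR_n(s,B,U)\leq c\big(\rho+\min\{1,\beta\}\big).
\]
\see{A:main}
\end{theorem}

This covers the exact estimator of \cite[Theorem 4.2]{CDJ}. Its threshold is $C(\mathcal S)\max\{U,1\}$, where $\sqrt{C(\mathcal S)}\geq2+2M\sqrt D$ for a constant $M\geq4\sqrt D$. Since $2+8D\geq8\sqrt D$, that threshold is at least $64D$.

It also covers every density for which the level $j^*$ of \cite[Appendix A.6]{CDJ} is defined. With $J=j_{\max}$, that level exists exactly when $2\cdot4^{-sJ}\|f\|_{s,2}^2\leq D2^{Jd}/n$. Taking $B=\max\{1,\|f\|_{s,2}\}$, we then have $\beta\leq\max\{1,D/2\}\,2^{Jd}/n$. Since
\[
\rho=\beta^{d/(2s+d)}\,(2^{Jd}/n)^{2s/(2s+d)},
\]
it follows that $\beta\leq\max\{1,D/2\}\,\rho$. So the risk at $f$ obeys the bound \eqref{goal}.

With spherical harmonics, neither the kernels nor the threshold $C=90/|\Sd|$ depend on $r$, $R$ or $U$. On $\mathbb S^2$ the $G_k$ are the Legendre polynomials and
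\[
K_j(x,y)=\frac1{4\pi}\sum_{k<2^j}(2k+1)G_k(x\cdot y).
\]
Here \eqref{K1} holds with $D=1/(4\pi)$, so $C=4$ is admissible.

\section{The maximal resolution level}\label{sec:sharp}

The next result is not used in the proof of Theorem~\ref{main}. It shows that the second term in \eqref{twoterms} cannot be removed by another choice of kernels or of threshold. For the norm \eqref{framenorm} we assume $N\geq r$, which is weaker than the smoothness required of the wavelets in \cite{CDJ}.

\begin{theorem}\label{sharp}
Let $d/2<r<R$, $U>1/|\Sd|$, $C>0$ and $J=j_{\max}$. For every family of measurable kernels $\{K_j:j\geq j_0\}$ there is $\kappa>0$ such that, for all sufficiently large $B$,
\[
\limsup_{n\to\infty}n^{2r/(2r+d)}\,\cR_n(r,B,U)\geq\kappa B^2.
\]
In particular, for $J=j_{\max}$ and $s=r$, inequality \eqref{goal} cannot hold with $c$ independent of $B$.
\see{A:sharp}
\end{theorem}

\appendix

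\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{moment}}\label{A:moment}
Put $v=D2^{jd}/n$ and $Y_i=K_j(\cdot,X_i)-K_jf$. The $Y_i$ are independent centered random elements of $L^2(\Sd)$. By \eqref{K1}, both $K_j(\cdot,X_i)$ and its mean $K_jf$ have norm at most $\sqrt{nv}$. Hence $\|Y_i\|_2^2\leq4nv$ and $\E\|Y_i\|_2^2\leq nv$. Expanding the square,
\[
\|f_n(j)-K_jf\|_2^2\leq4v+W,\qquad W=\frac2{n^2}\sum_{i<k}\langle Y_i,Y_k\rangle.
\]
If $n=1$, then $W=0$ and we are done. For fixed $g\in L^2(\Sd)$, symmetry and \eqref{K2} give
\[
\E\langle Y_1,g\rangle^2=\Var\big(K_jg(X_1)\big)\leq\int(K_jg)^2f\,d\sigma\leq\|f\|_\infty\|g\|_2^2.
\]
Conditioning on $Y_2$, we get $\E\langle Y_1,Y_2\rangle^2\leq\|f\|_\infty nv$. The product of two different terms of $W$ has mean zero, because some $Y_i$ occurs in it exactly once. Therefore
\[
\E W^2=\frac4{n^4}\binom n2\E\langle Y_1,Y_2\rangle^2\leq\frac{2\|f\|_\infty v}n.
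\]
Since $(W-v)_+\leq W^2/(4v)$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{stereo}}\label{A:stereo}
On each pair of values $(g(x),g(x^*))$, the operator $E^-$ acts as the orthogonal projection of $\R^2$ onto the line spanned by the unit vector $(w(x),w(x^*))$. So $E^\pm$ are complementary orthogonal projections in $L^2(\Sd)$, and
\begin{equation}\label{pointwise}
(E^\pm g(x))^2\leq g(x)^2+g(x^*)^2.
\end{equation}
Consequently
\[
Vg=\big((T^+)^{-1}E^+g,\ (T^-)^{-1}E^-g\big)
\]
is an isometry of $L^2(\Sd)$ into $L^2(\R^d)\oplus L^2(\R^d)$. Its adjoint is the contraction $V^*(h_+,h_-)=E^+T^+h_++E^-T^-h_-$.

The function $E^\pm g$ vanishes where $\pm x_{d+1}\leq-\sin\delta$. Elsewhere $|S_\pm(x)|\leq\cos\delta/(1-\sin\delta)$. So both components of $Vg$ are supported in the ball $|u|\leq1+\varepsilon/2$. Let $j\geq j_0$. A cube $Q_{jk}$ has side at most $\varepsilon/2$, so it can meet this ball only if $k\in\cD_j$. Thus the wavelet coefficients $\langle g,\Psi^{\pm,e}_{jk}\rangle$ of $Vg$ vanish for $k\notin\cD_j$, and
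\[
K_j=V^*P_jV,
\]
where $P_j$ projects each component orthogonally onto the closed span of $\{\psi^0_{jk}:k\in\Z^d\}$. This gives \eqref{K2}. Since $V^*V=I$, it also gives
\[
\|f-K_jf\|_2^2\leq\|(I-P_j)Vf\|^2\leq\sum_{l\geq j}4^{-ls}\|f\|_{s,2}^2.
\]
For $0\leq j<j_0$ we have instead $\|f-K_jf\|_2^2=\|Vf\|^2\leq2\sum_{l\geq j_0}4^{-ls}\|f\|_{s,2}^2$. Hence \eqref{K3} holds with $A^2=2/(1-4^{-r})$.

Finally, for $j\geq j_0$, the function $K_j(\cdot,y)$ is the image under $V^*$ of a vector of squared norm $\sum_{\pm,\,k\in\cD_j}\Psi^{\pm,0}_{jk}(y)^2$. A point lies in at most $(2N)^d$ of the cubes $Q_{jk}$, and the weight $(1+|u|^2)/2$ is bounded on $[-1-\varepsilon,1+\varepsilon]^d$. By \eqref{pointwise}, the sum therefore has at most $4(2N)^d$ nonzero terms, each at most a constant times $2^{jd}$. This proves \eqref{K1}.\qed

\subsection{Proof of Lemma \ref{harm}}\label{A:harm}
An orthogonal projection satisfies \eqref{K2}. By rotation invariance, $\|K_j(\cdot,y)\|_2^2=K_j(y,y)$ does not depend on $y$, so it equals $\dim\Pi_j/|\Sd|$. Now \eqref{dim} gives \eqref{K1}.

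Expanding \eqref{gegen} at $t=0$ shows that $\sum_\nu a_{k\nu}=1$ and $\sum_\nu a_{k\nu}\nu^2=G_k'(1)\in[k^2/d,k^2]$. Let $t=2^{-l}$ and $2^l\leq k<2^{l+1}$, so that $1\leq kt<2$. Since $1-\cos u\geq2u^2/\pi^2$ for $|u|\leq\pi$,
\[
1-G_k(\cos t)=\sum_\nu a_{k\nu}(1-\cos\nu t)\geq\frac{2k^2t^2}{\pi^2d}\geq\frac2{\pi^2d}.
\]
By Parseval's identity,
\[
\|K_{l+1}f-K_lf\|_2\leq(\pi^2d/2)^p\|(I-M_t)^pf\|_2\leq(\pi^2d/2)^p\,2^{-ls}\|f\|_{s,2}.
\]
Summing over $l\geq j$ gives \eqref{K3} with $A=(\pi^2d/2)^p/(1-2^{-r})$.\qed

\subsection{Proof of Lemma \ref{oracle}}\label{A:oracle}
Put $t_l=(C2^{ld}/n)^{1/2}$ and $b=\max_{m\leq l\leq J}\|f-K_lf\|_2$. Define $Z\geq0$ by
\[
Z^2=\sum_{l\in\cJ}\big(\|f_n(l)-K_lf\|_2^2-t_l^2/9\big)_+.
\]
Since $C/9\geq5D$, Lemma~\ref{moment} gives $\E Z^2\leq\|f\|_\infty\#\cJ/(2n)$. For every sample,
\begin{equation}\label{path}
\|f_n(l)-f\|_2\leq t_l/3+b+Z,\qquad m\leq l\leq J.
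\end{equation}

If $j_n\leq m$, then $\|f_n(j_n)-f_n(m)\|_2\leq t_m$ by \eqref{rule}. Hence $\|f_n(j_n)-f\|_2\leq\frac43t_m+b+Z$.

If $j_n>m$, then the level $j_n-1\geq m$ was rejected. So for some $l$ with $j_n\leq l\leq J$,
\[
t_l<\|f_n(j_n-1)-f_n(l)\|_2\leq\tfrac23t_l+2(b+Z),
\]
where we used \eqref{path} twice. Thus $t_{j_n}\leq t_l<6(b+Z)$, and \eqref{path} gives $\|f_n(j_n)-f\|_2\leq3(b+Z)$.

In both cases, by the Cauchy--Schwarz inequality,
\[
\|f_n(j_n)-f\|_2^2\leq\big(\tfrac43t_m+3b+3Z\big)^2\leq20\,(t_m^2+b^2+Z^2).
\]
It remains to take expectations.\qed

\subsection{Proof of Theorems \ref{technical} and \ref{main}}\label{A:main}
Let $f\in\Sigma(s,B,U)$. Define the real number $\lambda$ by $2^{(2s+d)\lambda}=nB^2$, so that $2^{\lambda d}/n=B^24^{-s\lambda}=\rho$. As $B\geq1$ and $s\leq R$, we have $\lambda\geq j_{\min}$. We apply Lemma~\ref{oracle} with $m=\min\{\lceil\lambda\rceil,J\}$ and bound its three terms.

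By \eqref{K3}, the squared bias $b^2$ is at most $A^2B^24^{-sm}\leq A^2\max\{\rho,\beta\}$. By \eqref{K2}, it is also at most $4\|f\|_2^2\leq4U$. Hence
\[
b^2\leq\max\{A^2,4U\}\big(\rho+\min\{1,\beta\}\big).
\]
Next, $2^{md}/n\leq2^d\rho$. Finally, for some $c'=c'(R)$,
\[
\#\cJ\leq2+\log_2n\leq c'n^{d/(2R+d)}\leq c'n\rho.
\]
This proves Theorem~\ref{technical}.

For Theorem~\ref{main}, take the kernels of Lemma~\ref{stereo} or of Lemma~\ref{harm}, according to the norm, and $C=45D$. If $J=j_{\max}$, then
\[
\beta\leq B^2n^{-2s/(2r+d)}=\rho\,\big(Bn^{-(s-r)/(2r+d)}\big)^{4s/(2s+d)},
\]
which gives (i). If $J=\lceil(\log_2n)/d\rceil$, then
\[
\min\{1,\beta\}\leq\beta^{d/(2s+d)}\leq\big(B^2n^{-2s/d}\big)^{d/(2s+d)}=\rho,
\]
which gives (ii).\qed

\subsection{Proof of Theorem \ref{sharp}}\label{A:sharp}
We perturb the uniform density $f_0=1/|\Sd|$ in a direction that $K_J$ fails to reproduce. Note that $\|f_0\|_{r,2}<\infty$. For \eqref{modnorm} this is clear. For \eqref{framenorm}, the components of $Vf_0$ are smooth and compactly supported, and the wavelets have $N\geq r$ vanishing moments. So at level $j$ there are $O(2^{jd})$ nonzero wavelet coefficients, each of size $O(2^{-j(N+d/2)})$.

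\smallskip\noindent\emph{Test functions.}
There are $\gamma,\Gamma>0$ and, for all large $q$, orthonormal systems $\cG_q$ of at least $\gamma2^{qd}$ functions $g$ such that
\begin{equation}\label{test}
\int g\,d\sigma=0,\qquad\|g\|_\infty\leq\Gamma2^{qd/2},\qquad\|g\|_{r,2}\leq\Gamma2^{qr}.
\end{equation}
For \eqref{framenorm}, fix $e\neq0$ and take the functions $T^+\psi^e_{qk}$ with $Q_{qk}$ inside the image under $S_+$ of the cap $x_{d+1}>\sin\delta$. They are annihilated by $E^-$, so $V$ maps them to $(\psi^e_{qk},0)$. Group them in disjoint pairs and choose in the span of each pair a unit vector $g$ with integral zero. Then $\|g\|_{r,2}=2^{qr}$, and \eqref{test} holds.

For \eqref{modnorm}, take orthonormal bases of the $\cH_k$ with $1\leq k<2^q$. Their number is controlled by \eqref{dim}, and $g(x)^2\leq\dim\Pi_q/|\Sd|$. The identities in Appendix~\ref{A:harm} give $0\leq1-G_k(\cos t)\leq2\min\{1,kt\}^2$. Hence $\|(I-M_t)^pg\|_2\leq2^p(kt)^r$, and again \eqref{test} holds.

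\smallskip\noindent\emph{Reduction to the top level.}
Put $\tau_n=n^{-r/(2r+d)}$ and $L_n(f)=(\E_f\|f_n(J)-f\|_2^2)^{1/2}$. By \eqref{rule}, $\|f_n(j_n)-f_n(J)\|_2^2\leq C2^{Jd}/n\leq2^dC\tau_n^2$. Therefore
\begin{equation}\label{top}
\cR_n(r,B,U)^{1/2}\geq L_n(f)-(2^dC)^{1/2}\tau_n,\qquad f\in\Sigma(r,B,U).
\end{equation}
Let $B\geq2\|f_0\|_{r,2}$. If $\limsup_nL_n(f_0)/\tau_n=\infty$, the theorem follows from \eqref{top}. So assume that $L_n(f_0)\leq a\tau_n$ for some $a$ and all large $n$.

\smallskip\noindent\emph{The perturbation.}
Under $f_0$, for almost every $x$, the average $f_n(J)(x)$ has a finite second moment, and hence so does $K_J(x,X_1)$. The functions in $\cG_q$ are orthogonal to constants, so Bessel's inequality gives
\[
\sum_{g\in\cG_q}(K_Jg(x))^2\leq\int\big(K_J(x,y)-K_Jf_0(x)\big)^2d\sigma(y)=|\Sd|\,n\Var_{f_0}\big(f_n(J)(x)\big).
\]
Integrating in $x$, we obtain $\sum_g\|K_Jg\|_2^2\leq|\Sd|a^2n\tau_n^2\leq|\Sd|a^22^{Jd}$. Fix an integer $q_0\geq0$ with $\gamma2^{q_0d}\geq4|\Sd|a^2$, and let $q=J+q_0$. Then some $g\in\cG_q$ has $\|K_Jg\|_2\leq1/2$.

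Put $f=f_0+\eta g$ with $\eta=B2^{-qr}/(2\Gamma)$. By \eqref{test}, $f$ has integral one and $\|f\|_{r,2}\leq B$. Since $r>d/2$, we also have $\|\eta g\|_\infty\to0$ as $n\to\infty$. So $f\in\Sigma(r,B,U)$ for large $n$. Using Jensen's inequality for $f$ and for $f_0$, and $2^{-Jr}\geq2^{-r}\tau_n$, we get
\[
L_n(f)\geq\|K_Jf-f\|_2\geq\frac\eta2-\|K_Jf_0-f_0\|_2\geq\Big(\frac{2^{-(q_0+1)r}}{4\Gamma}B-a\Big)\tau_n.
\]
The constants $a$, $q_0$ and $\Gamma$ do not depend on $B$, so \eqref{top} completes the proof.\qed

\end{document}
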